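\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=0.75in,right=0.75in,top=0.95in]{geometry}
\usepackage{mathptmx,microtype,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\X}{\mathcal X_k}
\newcommand{\Y}{\mathcal Y_n}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Hnull}{\textnormal{H}_0}
\newcommand{\pmin}{p_{\min}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\title{Linear multi-rank statistics at every sample size: near-optimal tests and fast approximation of exact $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linear multi-rank statistics add up $m$-dimensional weights over one of two samples. The resulting tests are exactly valid, but their optimality theory is asymptotic and their null distribution is hard to compute. We address both points, for arbitrary weights and every total sample size $N$. Suppose that $m$ is fixed and that the two sample sizes have bounded ratio. We give a randomized algorithm that approximates the exact $p$-value $p$ of any test with convex acceptance regions, such as Hotelling's $T^2$ and its rank versions, to any fixed relative error. It uses $N\operatorname{polylog}(1/p)$ real arithmetic operations and $\operatorname{polylog}(1/p)$ evaluations of the test statistic. We also show that one such test, the likelihood ratio of a logistic regression of the sample labels on the weights, is nearly the most significant on every data set. If any test in the class has $p$-value $p\le 1/2$, this one has $p$-value $O(p\log^{m+C}(1/p))$, with $C$ an absolute constant. For exponential families this gives a finite-sample analogue, among permutation tests, of the optimality theorems of Hoeffding and Bahadur. In neither result can the power of the logarithm be less than $m-1$.
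\end{abstract}

\section*{Introduction}

Let $\X=\{X_1,\dots,X_k\}$ and $\Y=\{Y_1,\dots,Y_n\}$ be independent samples from $F$ and $G$, and let $Z_1,\dots,Z_N$ be the pooled sample. Many tests of $\Hnull:F=G$ attach a weight $w_i\in\R^m$ to each $Z_i$, without regard to the sample it came from, and reject when
\begin{equation}
    T=\sum_{i:\,Z_i\in\Y}w_i
    \label{eq:T}
\end{equation}
falls outside a convex set. The classical linear rank tests are of this form, as are the permutation version of Hotelling's $T^2$ and its analogues based on optimal transport ranks \cite{DBS}. Erdmann-Pham \cite{EP} sought in this class a substitute for the generalized likelihood ratio test that keeps its optimality, survives misspecification, and is cheap to compute. He obtained Pitman efficiency one by taking the weights from a model's score function, evaluated at multivariate ranks that require only sorting. Two parts of this programme remained open. First, Pitman efficiency concerns fixed levels and contiguous alternatives, while the likelihood ratio is also optimal at small levels and against distant alternatives \cite{Hoe,Bah,Kal}. Second, the finite-sample law of $T$ was considered out of reach in \cite{EP}, and exact results were given for a statistic of rank spacings instead. Both matter in genomics, where samples are moderate and the relevant $p$-values are tiny. This article treats the two problems together, with no assumptions on the weights.

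Small permutation $p$-values have been approached in several ways. Plain Monte Carlo needs about $1/p$ permutations. Recursive and Fourier methods are exact, and run in polynomial time when the weights are small integers \cite{PT}. For $m=1$ and general weights the problem is one of counting knapsack solutions, for which polynomial-time approximation schemes exist \cite{Dye,Gop}; see \cite{Van} for the log-rank test. Fast approximations for univariate statistics, without worst-case guarantees, appear in \cite{He,Seg}. The closest multivariate work is that of Kolassa and Robinson \cite{KR}, who introduced the likelihood ratio statistic $\Lambda$ used below into permutation testing. They approximate its tail with relative error $O(1/N)$ under moment and smoothness conditions, and point out that no comparable approximation is available for quadratic forms. We know of no earlier polynomial-time scheme with guaranteed relative error for Hotelling's $T^2$ on general multivariate data.

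Finite-sample bounds on likelihood ratios have a separate literature. For the multinomial distribution, Agrawal \cite{Agr} bounded the moment generating function of the deviance by that of a $\chi^2$ variable with twice Wilks' degrees of freedom. For logistic regression with $d\ge3$ arbitrary covariates, Chardon, Pathak and Zhivotovskiy \cite{CPZ} showed that the worst $(1-\delta)$-quantile over all designs and parameters has order $d\log(eN/d)+\log(1/\delta)$. Their upper bound counts cells of a hyperplane arrangement, which in our setting would cost a factor of about $N^m$ in $p$-values and running times. Lower bounds on half-space probabilities in terms of the Cram\'er transform arise in the study of random polytopes and convex bodies \cite{DFM,Paf}.

We show that, when the sample sizes have bounded ratio, all such losses can be made powers of $\log(1/p)$ that do not depend on $N$. The test based on $\Lambda$ is then within a polylogarithmic factor of the most significant convex test, even one chosen after seeing the labels (Theorem \ref{thm:optimal}). The exact $p$-value of every convex test can be approximated with $N\operatorname{polylog}(1/p)$ real arithmetic operations (Theorem \ref{thm:algorithm}). The degrees of these polylogarithms grow linearly in $m$, and we show that they must. The theorems cover unbalanced samples too, with explicit dependence on the imbalance.

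\section*{Linear multi-rank statistics as exact likelihood ratios}

List the pooled sample in uniformly random order, and put $x_i=1$ if $Z_i$ comes from $\Y$ and $x_i=0$ otherwise. By symmetry assume $1\le n\le k$, and set $\alpha=n/N\le1/2$. Under $\Hnull$ and given $Z_1,\dots,Z_N$, the labels $x$ follow the uniform law $\mu$ on
\[
    \Omega=\Big\{x\in\{0,1\}^N:\sum_i x_i=n\Big\}.
\]
The weights may be any function of $Z_1,\dots,Z_N$. This covers every notion of multivariate rank, the adaptive weights of \cite{EP}, and the raw observations. We therefore treat $w_1,\dots,w_N$ as arbitrary fixed vectors and write $T(x)=\sum_i x_iw_i$.

A statistic $S$ on $\R^m$ is \emph{quasi-convex} if its acceptance regions $\{S<s\}$ are convex. Its exact $p$-value is
\[
    p_S(x)=\mu\{y:S(T(y))\ge S(T(x))\}.
\]
Write $p_a$ for the $p$-value of the linear statistic $\langle a,\cdot\rangle$, and let $\pmin(x)=\min_{a\in\R^m}p_a(x)$, the half-space depth of $T(x)$. For quasi-convex $S$, a hyperplane strictly separates $T(x)$ from the convex hull of those $T(y)$ with $S(T(y))<S(T(x))$. Hence
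\begin{equation}
    \pmin(x)\le p_S(x).
    \label{eq:pmin}
\end{equation}

To attach a likelihood to $T$, put $u_i=(1,w_i)$ and identify the span of the $u_i$ with $\R^d$, where $1\le d\le m+1$. For $\theta\in\R^d$ we always write $v_i=\langle\theta,u_i\rangle$. Let
\[
    \psi(v)=\log(1-\alpha+\alpha e^v),\qquad \pi=\psi',
\]
and let $P_\theta$ be the law of independent labels with success probabilities $\pi(v_i)$, so that $\mu=P_0(\,\cdot\mid\Omega)$. The marginal probability of the labels in a set $I$ is written $P_\theta(x_I)$. Define
\[
    \ell_x(\theta)=\log\frac{P_\theta(x)}{P_0(x)}=\sum_{i=1}^N\big(x_iv_i-\psi(v_i)\big),
    \qquad \Lambda(x)=\sup_\theta\ell_x(\theta).
\]
Thus $2\Lambda$ is the drop in deviance in a logistic regression of the labels on the weights. It is finite, and on $\Omega$ it is a convex function of $T$.

In the regular regime $\Lambda$ gives nothing new. Suppose that $\sum w_i=0$, that $N^{-1}\sum w_iw_i^\top$ tends to an invertible $\Sigma$, that $\max\|w_i\|^2=o(N)$, and that $\alpha$ has a positive limit. Taylor expansion and the concavity of $\ell_x$ then give $2\Lambda=T^\top\Sigma^{-1}T/(N\alpha(1-\alpha))+o_P(1)$ whenever $T/\sqrt N$ is tight. So $\Lambda$ has the Pitman efficiency of the quadratic statistics in \cite{EP}. Outside this regime, three questions arise.
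\begin{enumerate}[label=(\alph*)]
    \item \textbf{Does Wilks' phenomenon survive for arbitrary weights?} Outliers and separated samples destroy the quadratic expansion. We ask for a tail bound on $\Lambda$ that depends neither on the weights nor on $N$.
    \item \textbf{Is $\Lambda$ optimal beyond local alternatives?} By \eqref{eq:pmin}, it suffices to compare its $p$-value with $\pmin$. This also determines the price of searching over all linear combinations of the weights.
    \item \textbf{Can exact $p$-values be computed?} Importance sampling by exponential tilting is the natural tool, but the rejection region can be reached in a continuum of directions and at many scales.
\end{enumerate}
The next three sections answer these in order. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and
\[
    L(t)=\frac{2+t/m}{\alpha}\ge4,\qquad \rho(\theta)=\sum_{i=1}^N\min(v_i^2,1).
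\]
Note that $(2+t)/\alpha\le mL(t)\le2^mL(t)$. Since $\psi''=\pi(1-\pi)$ and $|(\log\psi'')'|\le1$,
\begin{equation}
    \tfrac{\alpha}{2}e^{-|v|}\le\psi''(v)\le\tfrac14.
    \label{eq:psi}
\end{equation}
We also use two standard facts about a sum $W$ of independent Bernoulli variables. By Chebyshev's inequality and Fourier inversion,
\begin{equation}
    c\,(1+\operatorname{Var}W)^{-1/2}\le\max_j\P(W=j)\le C\,(1+\operatorname{Var}W)^{-1/2}.
    \label{eq:mode}
\end{equation}
If $\E W$ is an integer, the maximum is attained at $j=\E W$ \cite{Dar}.

\section*{Wilks' phenomenon at finite sample sizes}

If $2\Lambda$ were $\chi^2_\nu$, then $\E e^{\min(\Lambda,t)}$ would grow like $t^{\nu/2}$. The following theorem thus says that Wilks' $m$ degrees of freedom never become more than $2m+3$. Remark \ref{rmk:double} shows that they can become $2m$.

\begin{theorem}
For all sample sizes, all weights and all $t\ge0$,
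\[
    \E_\mu e^{\min(\Lambda,t)}\le C^mL(t)^{m+3/2}.
\]
In particular, $\mu(\Lambda\ge t)\le C^mL(t)^{m+3/2}e^{-t}$.
\label{thm:wilks}
\end{theorem}

The proof uses three lemmas, and the first two are needed again for the algorithm. Fix $t\ge 0$ and put
\[
    r=2d+11t/\alpha,\qquad\Theta=\{\theta:\rho(\theta)\le r\}.
\]
Since $(1+t/d)^d$ increases with $d$,
\begin{equation}
    (r/d)^d\le(11L(t))^{m+1}.
    \label{eq:r}
\end{equation}

\begin{lemma}
If $0\le s\le t$ and $s<\Lambda(x)$, then $\ell_x(\theta)=s$ for some $\theta\in\Theta$.
\label{lem:local}
\end{lemma}
\begin{proof}
Follow the segment from $0$ to a point where $\ell_x>s$, and let $\theta$ be the first point on it with $\ell_x(\theta)=s$. Concavity gives $\langle\nabla\ell_x(\theta),\theta\rangle\ge0$. By \eqref{eq:psi},
\[
    t\ge\ell_x(\theta)-\langle\nabla\ell_x(\theta),\theta\rangle
    =\sum_i\int_0^{v_i}z\,\psi''(z)\,\mathrm dz\ge\frac{\alpha}{4e}\rho(\theta).\qedhere
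\]
\end{proof}

For each $\theta\in\Theta$, at most $r$ of the $|v_i|$ exceed $1$, but which ones they are depends on $\theta$. We remove this dependence by random sampling in the manner of Clarkson and Shor \cite{CS}, using the leverage-score argument of \cite{Coh}. For $R\subset\{1,\dots,N\}$ put
\[
    Q=\sum_{i\in R}u_iu_i^\top,\qquad\|\theta\|_Q^2=\theta^\top Q\theta,\qquad
    h_i=\sup\{v_i^2:\|\theta\|_Q\le1\}\in[0,\infty].
\]
Call $R$ \emph{good} if $\sum_i\min(h_i,1)\le9r$.

\begin{lemma}
Let $R$ contain each index independently with probability $q=d/r$. For every $\theta\in\Theta$, with probability at least $4^{-d}/2$ the set $R$ is good and $\|\theta\|_Q^2\le4d$.
\label{lem:sampling}
\end{lemma}
\begin{proof}
Let $B=\{i:|v_i|>1\}$, so that $|B|\le r$. As $q\le1/2$, the event $R\cap B=\emptyset$ has probability at least $(1-q)^r\ge4^{-d}$. Condition on it. Then $\E\|\theta\|_Q^2\le qr=d$.

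Let $h_i'$ be the value of $h_i$ computed from $R\cup\{i\}$. If $\|z\|_Q\le1$ and $\langle z,u_i\rangle^2=\min(h_i,1)$, then $z$ has squared norm at most $2$ with respect to $R\cup\{i\}$. Hence $\min(h_i,1)\le2h_i'$. The variable $h_i'$ is independent of the event $i\in R$, and $\sum_{i\in R}h_i'=\operatorname{rank}Q\le d$. Therefore
\[
    \E\sum_{i\notin B}\min(h_i,1)\le2d/q=2r.
\]
By Markov's inequality, with conditional probability at least $1/2$ this sum is at most $8r$ and $\|\theta\|_Q^2\le4d$. The indices in $B$ contribute at most $r$.
\end{proof}

Given $R$, define
\[
    J=\{i:h_i>1\},\qquad M=Q+\tfrac14\sum_{i\notin J}u_iu_i^\top.
\]
The vectors $u_i$ with $i\notin J$ are orthogonal to $\ker Q$. Suppose that $R$ is good, so that $|J|\le9r$. Let $V$ be a $j$-dimensional subspace on which $Q$ is positive definite. In a $Q$-orthonormal basis of $V$, the form $M$ has trace at most $j+\frac14\sum_{i\notin J}h_i\le3r$. By the inequality of arithmetic and geometric means,
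\begin{equation}
    1\le\frac{\det M|_V}{\det Q|_V}\le\frac{(3r)^j}{j!}.
    \label{eq:det}
\end{equation}

The next lemma treats the indices in $J$ through a hyperplane arrangement, as \cite{CPZ} do for all indices, and the others through a Gaussian integral. The two are joined by the nearest-point decomposition familiar from the Wills functional \cite{Had,Mou}, so that each dimension is paid for only once.

\begin{lemma}
If $R$ is good, then $\displaystyle\sum_{x\in\{0,1\}^N}\ \sup_{\theta\in\R^d}P_\theta(x)\,e^{-\|\theta\|_Q^2/2}\le\frac{(21r)^d}{d!}$.
\label{lem:faces}
\end{lemma}
\begin{proof}
Let $\xi_i$, $i\in J$, be independent with distribution function $\pi$. Fix $x$, and set
\[
    \mathcal C=\{\theta:(2x_i-1)(v_i-\xi_i)\ge0\text{ for all }i\in J\},\qquad
    f(\theta)=P_\theta(x_{J^c})\,e^{-\|\theta\|_Q^2/2}.
\]
Since $\P(\theta\in\mathcal C)=P_\theta(x_J)$, the summand is at most $\E\sup_{\mathcal C}f$, where an empty supremum is $0$.

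For $I\subset J$ let $F_I=\{\theta:v_i=\xi_i\text{ for }i\in I\}$. Call $I$ \emph{admissible} if $(u_i)_{i\in I}$ are linearly independent and $Q$ is positive definite on the direction space of $F_I$. This does not depend on $\xi$. For admissible $I$, let $\lambda_I$ be Lebesgue measure on $F_I$, scaled so that $\int e^{-\|\theta-z\|_M^2/2}\,\mathrm d\lambda_I(\theta)=1$ for $z\in F_I$. It is a unit mass if $F_I$ is a point. We claim that
\begin{equation}
    \sup_{\mathcal C}f\le\sum_{I\text{ admissible}}\int_{F_I\cap\mathcal C}f\,\mathrm d\lambda_I.
    \label{eq:faces}
\end{equation}

Assume that $\mathcal C$ is nonempty. The function $f$ is invariant under translation by $\ker Q$. On the quotient it is strictly log-concave and vanishes at infinity, and the image of $\mathcal C$ there is a polyhedron. So the maximizers of $f$ in $\mathcal C$ form a nonempty intersection of $\mathcal C$ with a translate of $\ker Q$. This set contains no line, because the direction of such a line would be orthogonal to every $u_i$. Let $\theta^*$ be one of its extreme points, and let $D$ be the face of $\mathcal C$ that has $\theta^*$ in its relative interior. By extremality, no nonzero vector of $\ker Q$ is parallel to $D$. Hence $Q$ and $M$ are positive definite along the affine hull $\operatorname{aff}D$. The gradient of $\log f$ along $\operatorname{aff}D$ vanishes at $\theta^*$, and $\nabla^2\log f\succeq-M$. Consequently
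\begin{equation}
    f(\theta)\ge f(\theta^*)\,e^{-\|\theta-\theta^*\|_M^2/2}\qquad(\theta\in\operatorname{aff}D).
    \label{eq:gauss}
\end{equation}

Give $\operatorname{aff}D$ the Euclidean structure $M$. Each $z\in\operatorname{aff}D$ has a nearest point $\theta\in D$, which lies in the relative interior of some face $D'$ of $D$. The vector $z-\theta$ is orthogonal to $D'$, and
\[
    \|z-\theta^*\|_M^2\ge\|z-\theta\|_M^2+\|\theta-\theta^*\|_M^2.
\]
The affine hull of $D'$ is $F_I$ for an admissible $I=I(D')$, and distinct faces give distinct sets $I$. Integrate the standard Gaussian density centred at $\theta^*$ over $z$, one face at a time. The integral over $z-\theta$ is at most one, so
\[
    1\le\sum_{D'}\int_{D'}e^{-\|\theta-\theta^*\|_M^2/2}\,\mathrm d\lambda_{I(D')}(\theta).
\]
Multiplying by $f(\theta^*)$ and using \eqref{eq:gauss} proves \eqref{eq:faces}.

The flat $F_I$ depends only on $\xi_I$, and for $\theta\in F_I$ we have $\P(\theta\in\mathcal C\mid\xi_I)=P_\theta(x_{J\setminus I})$. Thus
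\[
    \E\sup_{\mathcal C}f\le\sum_{I\text{ admissible}}\E\int_{F_I}P_\theta(x_{I^c})\,e^{-\|\theta\|_Q^2/2}\,\mathrm d\lambda_I(\theta).
\]
Summing over $x$ replaces $P_\theta(x_{I^c})$ by $2^{|I|}$. The remaining Gaussian integral is at most the square root of the ratio in \eqref{eq:det}, with $j=d-|I|$, and hence at most the ratio itself. The total is at most
\[
    \sum_{i=0}^d\frac{(9r)^i}{i!}\,2^i\,\frac{(3r)^{d-i}}{(d-i)!}=\frac{(21r)^d}{d!}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wilks}]
By Lemma \ref{lem:sampling}, every $\theta\in\Theta$ satisfies $1\le2(4e^2)^d\,\E[\mathbf 1\{R\text{ good}\}e^{-\|\theta\|_Q^2/2}]$. Lemma \ref{lem:faces} and \eqref{eq:r} then give
\begin{equation}
    \sum_{x\in\{0,1\}^N}\sup_{\theta\in\Theta}P_\theta(x)\le2(4e^2)^d\frac{(21r)^d}{d!}\le C^mL(t)^{m+1}.
    \label{eq:shtarkov}
\end{equation}

To pass from independent labels to $\mu$, split the indices into $b=\lceil t\rceil+1$ blocks, possibly empty, whose sizes differ by at most one. Let $H$ be the complement of a uniformly chosen block. The omitted block has size $N'\ge N/b-1$, so \eqref{eq:mode} gives
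\begin{equation}
    \frac{\mu(x_H)}{P_0(x_H)}
    =\frac{\P\big(\mathrm{Bin}(N',\alpha)=n-\sum_{i\in H}x_i\big)}{\P\big(\mathrm{Bin}(N,\alpha)=n\big)}\le C\sqrt b.
    \label{eq:block}
\end{equation}
If $\ell_x(\theta)=s\in[0,t]$, then
\begin{equation}
    \E_H\log\frac{P_\theta(x_H)}{P_0(x_H)}=\Big(1-\frac1b\Big)s\ge s-1.
    \label{eq:delete}
\end{equation}
Apply Lemma \ref{lem:local} with $s$ increasing to $\min(\Lambda(x),t)$, or take $\theta=0$ if this minimum is zero. Jensen's inequality gives
\[
    e^{\min(\Lambda(x),t)-1}\le\E_H\sup_{\theta\in\Theta}\frac{P_\theta(x_H)}{P_0(x_H)}.
\]
By \eqref{eq:block}, the $\mu$-expectation of the right side is at most $C\sqrt b\;\E_H\sum_{x_H}\sup_\Theta P_\theta(x_H)$. The inner sum is at most the sum in \eqref{eq:shtarkov}, and $b\le mL(t)$.
\end{proof}

\section*{Optimality beyond local alternatives}

Theorem \ref{thm:wilks} shows that a large likelihood ratio is significant. For optimality we need the converse, that no convex test is significant unless the likelihood ratio is large.

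\subsection*{Reversing Chernoff's bound}

\begin{theorem}
There is an absolute constant $C_0>0$ such that, for all sample sizes, all weights and all $x\in\Omega$,
\[
    \pmin(x)\ge\left(\frac{\alpha}{2+\Lambda(x)}\right)^{C_0}e^{-\Lambda(x)}.
\]
\label{thm:reverse}
\end{theorem}
\begin{proof}
Fix $a\in\R^m$ and write $t=\Lambda(x)$. We may assume $p_a(x)<1/2$. By continuity there is a $\beta>0$ for which the law $\nu\propto e^{\beta\langle a,T\rangle}\mu$ gives probability exactly $1/2$ to $\{\langle a,T\rangle\ge\langle a,T(x)\rangle\}$. Choose $\theta$ with $v_i=\theta_0+\beta\langle a,w_i\rangle$, the intercept being such that $\sum\pi(v_i)=n$. Then $\nu=P_\theta(\,\cdot\mid\Omega)$. Writing $\ell(y)=\ell_y(\theta)$ and $\ell_0=\ell(x)\le t$, we have
\[
    p_a(x)=\mu(\ell\ge\ell_0),\qquad\nu(\ell\ge\ell_0)=\nu(\ell<\ell_0)=\tfrac12.
\]
Under $P_\theta$ the number of ones has mode $n$, and by Jensen's inequality its variance is at most $N\alpha(1-\alpha)$. So $P_\theta(\Omega)\ge cP_0(\Omega)$ by \eqref{eq:mode}, and
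\begin{equation}
    \mu(y)\ge c\,e^{-\ell(y)}\nu(y)\qquad(y\in\Omega).
    \label{eq:tilt}
\end{equation}
It remains to show that, under $\nu$, the variable $\ell$ is not too unlikely to fall just above $\ell_0$.

We first bound $\rho(\theta)$. Put $\kappa(v)=\psi(v)/2-\psi(v/2)$. Then $\kappa'(v)=\frac12\int_{v/2}^v\psi''$, so $\kappa(v)\ge\alpha\min(v^2,1)/(16e)$ by \eqref{eq:psi}. Since $\psi''$ is unimodal, $\psi''(v/2)\ge\min\{\psi''(0),\psi''(v)\}\ge2\alpha\psi''(v)$. Using \eqref{eq:mode} again,
\[
    \tfrac12e^{-t/2}\le\E_\nu e^{-\ell/2}
    =e^{-\sum\kappa(v_i)}\,\frac{P_{\theta/2}(\Omega)}{P_\theta(\Omega)}
    \le\frac{C}{\sqrt\alpha}\,e^{-\alpha\rho(\theta)/(16e)}.
\]
Hence $U:=1+\rho(\theta)/\alpha\le C(1+t)/\alpha^3$. Put $A=2\log(64U)$.

Next let $y,y'$ be independent draws from $\nu$, and let $\Delta=\{i:y_i\ne y_i'\}$. Write $o_i=\alpha e^{v_i}/(1-\alpha)$ for the odds of label $i$ under $P_\theta$. Changing that label from $1$ to $0$ divides a probability by $o_i$ and leaves $n-1$ ones. Since $n$ is the mode, this shows $\nu(y_i=1)\le o_i$. Likewise $\nu(y_i=0)\le1/o_i$. Therefore
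\[
    \P(i\in\Delta)\le2e^{-|v_i|}/\alpha.
\]
Let $\mathcal E$ be the event that $|v_i|\le A/2$ for all $i\in\Delta$ and $\sum_{i\in\Delta}v_i^2\le64U$. At most $\rho(\theta)$ indices have $|v_i|>A/2$, so the first condition fails with probability at most $1/32$. So does the second, by Markov's inequality and $v^2e^{-|v|}\le\min(v^2,1)$. Thus $\P(\mathcal E)\ge15/16$.

Let $\eta=\nu(\ell_0\le\ell\le\ell_0+3A)$. We claim that $\eta\ge c/U$, and may assume $\eta\le1/4$. Let $f$ be the function $(\ell-\ell_0-A)/A$, truncated to $[0,1]$. Then $\nu(f=0)\ge1/2$ and $\nu(f=1)\ge1/4$, whence
\begin{equation}
    \E\big[(f(y)-f(y'))^2\,\mathbf 1_{\mathcal E}\big]\ge\tfrac14-\tfrac1{16}=\tfrac3{16}.
    \label{eq:spread}
\end{equation}
Match the indices of $\Delta$ where $y_i=1$ uniformly at random with those where $y_i=0$. Condition on $y+y'$ and on the unordered pairs; this determines whether $\mathcal E$ holds. The product $\nu(y)\nu(y')$ depends only on $y+y'$. So the orientations of the pairs form a uniform sign vector $\sigma$, with $y=y(\sigma)$ and $y'=y(-\sigma)$. For any function $g$ of $\sigma$, Walsh expansion gives Enflo's inequality \cite{Enf},
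\[
    \E\big(g(\sigma)-g(-\sigma)\big)^2\le\sum_j\E\big(g(\sigma)-g(\sigma^j)\big)^2,
\]
where $\sigma^j$ has its $j$-th sign reversed. On $\mathcal E$, reversing a pair $\{i,i'\}$ changes $\ell$ by $|v_i-v_{i'}|\le A$. It therefore changes $f$ by at most $|v_i-v_{i'}|$, and not at all unless $\ell(y)\in[\ell_0,\ell_0+3A]$. The squares of these changes sum to at most $128U$. So the left side of \eqref{eq:spread} is at most $128U\eta$, which proves the claim.

By \eqref{eq:tilt}, $p_a(x)\ge c\,\eta\,e^{-t-3A}\ge c\,U^{-7}e^{-t}$. The bound on $U$ completes the proof, because $\alpha/(2+t)\le1/4$ allows the constants to be absorbed into $C_0$.
\end{proof}

\subsection*{Combining all weights at once}

For $0<\delta\le1$ put
\[
    \tau=\log(1/\delta),\qquad t_\delta=\tau-C_0\log\frac{2+\tau}{\alpha}.
\]
If $\Lambda(x)<\tau$, Theorem \ref{thm:reverse} gives $\delta/\pmin(x)<e^{\Lambda(x)-t_\delta}$. As $t_\delta<\tau$, it follows that
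\begin{equation}
    \pmin(x)\le\delta\ \Longrightarrow\ \Lambda(x)>t_\delta,
    \qquad\text{where}\quad e^{-t_\delta}\le C^mL(\tau)^{C_0}\,\delta.
    \label{eq:cover}
\end{equation}

\begin{theorem}
Let $0<\delta<1$ and $\tau=\log(1/\delta)$.
\begin{enumerate}[label=(\alph*)]
    \item For all sample sizes, all weights and all $x\in\Omega$, if some quasi-convex statistic has $p_S(x)\le\delta$, then
    \[
        p_\Lambda(x)\le C^mL(\tau)^{m+C}\,\delta.
    \]
    The same quantity bounds $\mu(\pmin\le\delta)$.
    \item For every $m$ and every rational $\alpha\in(0,1/2]$, the supremum of $\mu(\pmin\le\delta)$ over all weights and all sample sizes with $n=\alpha N$ is at least
    \[
        \P(\chi^2_{2m}>2\tau)=\delta\sum_{j<m}\frac{\tau^j}{j!}\ge\delta\,(1+\tau/m)^{m-1}.
    \]
    Hence no valid $p$-value can satisfy (a) with a factor smaller than $(1+\tau/m)^{m-1}$.
\end{enumerate}
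\label{thm:optimal}
\end{theorem}
\begin{proof}
(a) By \eqref{eq:pmin} and \eqref{eq:cover}, both quantities are at most $\mu(\Lambda>t_\delta)$. If $t_\delta\ge0$, apply Theorem \ref{thm:wilks}. Otherwise use $1\le e^{-t_\delta}$.

(b) Fix $\gamma\ge m+2$ and an integer $s$ with $(1-\alpha)^s<\delta$. For each coordinate vector $e_l$, take a group of $s$ weights $\gamma^{-1}e_l,\dots,\gamma^{-s}e_l$, and let all other weights be zero. Let $G_l\ge1$ be the length of the initial run of equal labels in group $l$. Put $a_l=\gamma^{G_l}$ and $U_l=\alpha^{G_l}$ for a run of ones, and $a_l=-\gamma^{G_l}$ and $U_l=(1-\alpha)^{G_l}$ for a run of zeros.

Changing a label inside a run lowers $\langle a,T\rangle$ by at least $1$. All labels outside the runs together can raise it by at most $m/(\gamma-1)<1$. So $p_a(x)$ is at most the $\mu$-probability of agreeing with $x$ on the runs. As $N\to\infty$, the $ms$ labels become independent Bernoulli$(\alpha)$ variables, and this probability tends to $\prod U_l$. Hence
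\[
    \liminf_{N\to\infty}\mu(\pmin\le\delta)\ge\P\Big(\prod_l U_l<\delta\Big).
\]
By the choice of $s$, the right side is unchanged if the groups are infinite. In that case $\P(U_l\le u)\ge\alpha u+(1-\alpha)u=u$ for $0<u<1$, so the independent variables $U_l$ are stochastically smaller than uniform ones. This gives the $\chi^2_{2m}$ bound. Finally, a valid $p$-value that is at most $\delta'$ on $\{\pmin\le\delta\}$ forces $\mu(\pmin\le\delta)\le\delta'$.
\end{proof}

The statistic $S$ in (a) may be chosen after seeing the labels. So searching over all combinations of the weights, and all convex ways of combining them, costs only a polylogarithmic correction. Part (a) also nests rejection regions, and therefore compares powers under every alternative. In exponential families the comparison extends to all permutation tests, convex or not. Here a permutation test of level $\delta$ is one whose rejection probability, averaged over $\mu$, is at most $\delta$ for every pooled sample. This includes all rank tests of level $\delta$.

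\begin{corollary}
Let $w_i=w(Z_i)$ for a measurable map $w$ into $\R^m$, and reject $\Hnull$ with probability $\min(1,e^{\Lambda-t_\delta})$. This test has level at most $C^mL(\tau)^{m+C}\delta$ under every $F=G$. At every alternative with $\mathrm dG/\mathrm dF\propto e^{\langle a,w\rangle}$ for some $a\in\R^m$, it is at least as powerful as every permutation test of level $\delta$.
\label{cor:power}
\end{corollary}
\begin{proof}
For $t_\delta\ge0$ the conditional size is $e^{-t_\delta}\E_\mu e^{\min(\Lambda,t_\delta)}$, and Theorem \ref{thm:wilks} and \eqref{eq:cover} apply. For $t_\delta<0$ the bound on the level is trivial.

Under the alternative, the labels have conditional law proportional to $e^{\langle a,T\rangle}\mu$. By the Neyman--Pearson lemma, applied conditionally as in \cite{LS}, there is a most powerful permutation test $\varphi$ that is nondecreasing in $\langle a,T\rangle$. Its level gives $\varphi(x)p_a(x)\le\delta$. By the observation preceding \eqref{eq:cover},
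\[
    \varphi(x)\le\min\{1,\delta/\pmin(x)\}\le\min\{1,e^{\Lambda(x)-t_\delta}\}.\qedhere
\]
\end{proof}

This is a finite-sample form of the optimality in \cite{Hoe,Bah}. After a polylogarithmic increase in level, one test dominates the power envelope over the whole model. It remains valid when the model is wrong.

\begin{remark}
In the construction for Theorem \ref{thm:optimal}(b), take intercept zero and slope $\gamma^{1/2}a$, and let $\gamma\to\infty$. This gives $\Lambda\ge-\sum\log U_l-o(1)$. Since $s$ can be arbitrarily large, $\sup\E_\mu e^{\min(\Lambda,t)}\ge\sum_{j\le m}t^j/j!$. The exponent in Theorem \ref{thm:wilks} therefore cannot be less than $m$.
\label{rmk:double}
\end{remark}

\begin{remark}
The dependence on $\alpha$ cannot be removed for $m\ge2$. Take $w_i=(i,i^2,\dots,i^m)$, the design also used for lower bounds in \cite{CPZ}. If $x_1,\dots,x_N$ changes value at most $m$ times, some polynomial of degree at most $m$ is positive at its ones and negative at its zeros. Then $x$ is the unique maximizer on $\Omega$ of a linear function of $T$. For $n=\lfloor m/2\rfloor$ this applies to every $x$, so $\pmin\equiv\binom Nn^{-1}\le\alpha^{\lfloor m/2\rfloor}$.
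\label{rmk:moment}
\end{remark}

\section*{Approximating exact $p$-values}

By \eqref{eq:cover}, the rejection region of every convex test of level $\delta$ lies in $\{\Lambda>t_\delta\}$, and by Theorem \ref{thm:wilks} this set is only slightly more probable than $\delta$. A single importance sampler aimed at it will therefore serve all convex tests. Mixtures of exponential tilts are a classical choice in the large deviation limit \cite{SB}. The task here is to find a small mixture that works for arbitrary weights. We count arithmetic operations and comparisons on real numbers, evaluations of $\exp$ and $\log$, and uniform or normal random draws at unit cost.

\begin{theorem}
There is a randomized algorithm whose input consists of weights $w_1,\dots,w_N\in\R^m$, labels $x\in\Omega$, a number $\eps\in(0,1)$, and a routine that evaluates a quasi-convex statistic $S$, with the following property. Let $p=p_S(x)$ and $L=L(\log(1/p))$. With probability at least $3/4$, it returns $\hat p$ with $|\hat p-p|\le\eps p$ after at most
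\[
    N\,L^{Cm}\,\eps^{-2}\log(2/\eps)\ \text{ operations}\qquad\text{and}\qquad L^{Cm}\,\eps^{-2}\ \text{ evaluations of }S.
\]
\label{thm:algorithm}
\end{theorem}

Since $\log(1/p)\le N$ and $\alpha\ge1/N$, for fixed $m$ the cost is polynomial in $N$ and $1/\eps$ on all inputs. The components of the mixture come from the next lemma.

\begin{lemma}
For every $t\ge0$ one can construct, in $O(Nm^2)$ operations, a random sub-probability measure $\Pi$ on $\Omega$ that can be sampled and evaluated in $O(N)$ operations, such that
\[
    \P\big(\Pi(y)\ge L(t)^{-Cm}e^t\mu(y)\big)\ge L(t)^{-Cm}\qquad\text{for every }y\in\Omega\text{ with }\Lambda(y)>t.
\]
\label{lem:proposal}
\end{lemma}
\begin{proof}
Draw $R$ as in Lemma \ref{lem:sampling} and, independently, $H$ as in the proof of Theorem \ref{thm:wilks}. Compute $Q$ and $J$, and put $g=\lceil r/d\rceil$. Then draw two parameters independently.
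\begin{enumerate}[label=(\arabic*)]
    \item Let $\theta'$ be centred Gaussian, with covariance the pseudo-inverse of $Q$.
    \item Consider the hyperplanes $\{\theta:\pi(v_i)=j/g\}$ for $i\in J$ and integers $0<j<g$. Choose a size uniformly from $\{0,\dots,d\}$, and then a uniform collection of that many hyperplanes. Let $\theta''$ be any point of their intersection, or $0$ if this is impossible.
\end{enumerate}
Under $\Pi$, the labels in $H$ are independent with success probabilities
\[
    \pi(\langle\theta',u_i\rangle)\quad(i\in H\setminus J),\qquad
    \frac{g\,\pi(\langle\theta'',u_i\rangle)+1}{g+2}\quad(i\in H\cap J).
\]
They are completed uniformly to an element of $\Omega$. The draw is void if no completion exists. The operation counts follow from standard linear algebra.

Fix $y$ with $\Lambda(y)>t$. By Lemma \ref{lem:local}, choose $\theta\in\Theta$ with $\ell_y(\theta)=t$. By \eqref{eq:delete} and Lemma \ref{lem:sampling}, with probability at least $4^{-d}/(2b)$ we have
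\[
    P_\theta(y_H)\ge e^{t-1}P_0(y_H),\qquad R\text{ is good},\qquad\|\theta\|_Q^2\le4d.
\]
Condition on such $H$ and $R$.

The function $f(z)=\log P_z(y_{H\setminus J})$ depends only on the projection of $z$ onto $V=\operatorname{range}Q$, and $\nabla^2f\succeq-M$. Let $\bar\theta$ be the projection of $\theta$, and let $\zeta$ be centred Gaussian on $V$ with inverse covariance $M|_V$. By Markov's inequality and symmetry, with probability at least $1/4$ both $\|\zeta\|_M^2\le2d$ and $\langle\nabla f(\theta),\zeta\rangle\ge0$. In that case $f(\bar\theta+\zeta)\ge f(\theta)-d$ and $\|\bar\theta+\zeta\|_Q^2\le12d$. At such points, the density of $\theta'$ is at least $e^{-6d}(\det Q|_V/\det M|_V)^{1/2}$ times that of $\bar\theta+\zeta$. By \eqref{eq:det},
\[
    \P\big(f(\theta')\ge f(\theta)-d\big)\ge(Cr/d)^{-d}.
\]

Take a closed cell of the arrangement in (2) that contains $\theta$. A minimal face of this cell is an intersection of at most $d$ of the hyperplanes, the empty intersection being $\R^d$. There are at most $9rg$ hyperplanes, so that collection is chosen with probability at least
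\[
    (d+1)^{-1}(9erg/d)^{-d}\ge(Cr/d)^{-2d}.
\]
Then $\theta''$ lies in the cell, and $|\pi(\langle\theta'',u_i\rangle)-\pi(v_i)|\le1/g$ for all $i\in J$. Each label $y_i$ with $i\in H\cap J$ is thus drawn with probability at least $P_\theta(y_i)\,g/(g+2)$. The total loss is at most a factor $(1+2/g)^{9r}\le e^{18d}$.

When both events occur, $y_H$ is drawn with probability at least $e^{-19d}P_\theta(y_H)$. By \eqref{eq:block},
\[
    \Pi(y)\ge e^{-19d}P_\theta(y_H)\,\frac{\mu(y)}{\mu(y_H)}\ge\frac{c\,e^{-19d}}{\sqrt b}\,e^t\mu(y).
\]
The lemma follows from \eqref{eq:r} and $b\le mL(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Suppose first that we know a number $\delta=e^{-\tau}\le1$ with $p\le\delta$. We estimate $p$ to within $\eps\delta/8$. Let $\mathcal A=\{y:S(T(y))\ge S(T(x))\}$, so that $p=\mu(\mathcal A)$. Every $y\in\mathcal A$ has $\pmin(y)\le p_S(y)\le\delta$, and hence $\Lambda(y)>t_\delta$. Use Lemma \ref{lem:proposal} with $t=t_\delta$, or take $\Pi=\mu$ if $t_\delta<0$. In either case \eqref{eq:cover} gives a known $K=L(\tau)^{Cm}$ such that
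\[
    \P\big(\Pi(y)\ge\mu(y)/(\delta K)\big)\ge1/K\qquad(y\in\mathcal A).
\]

Let $\bar\Pi$ be the average of $\lceil8K\log(128/\eps)\rceil$ independent copies of $\Pi$, and put
\[
    \mathcal A'=\{y\in\mathcal A:\bar\Pi(y)\ge\mu(y)/(2\delta K^2)\}.
\]
By Chernoff's bound for the binomial distribution, each $y\in\mathcal A$ lies outside $\mathcal A'$ with probability at most $\eps/128$. By Markov's inequality, $\mu(\mathcal A\setminus\mathcal A')\le\eps\delta/16$ with probability at least $7/8$.

Given $\bar\Pi$, draw $y$ from it and record $\mathbf 1\{y\in\mathcal A'\}\mu(y)/\bar\Pi(y)$, or zero if the draw is void. This variable has mean $\mu(\mathcal A')\le\delta$ and is at most $2\delta K^2$, so its variance is at most $2\delta^2K^2$. By Chebyshev's inequality, the average of $\lceil2^{12}K^2\eps^{-2}\rceil$ draws is within $\eps\delta/16$ of $\mu(\mathcal A')$ with probability at least $7/8$. Each draw takes one evaluation of $S$ and $O(NK\log(2/\eps))$ operations. Altogether we obtain $|\hat p-p|\le\eps\delta/8$ with probability at least $3/4$.

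Now run this procedure with $\delta=2^{-j}$ for $j=0,1,\dots$. At stage $j$ take the median of $O(\log(j+2))$ repetitions, which reduces the failure probability to $1/(8(j+1)^2)$. These probabilities sum to less than $1/4$. Stop as soon as $\hat p\ge3\delta/8$. Suppose that no stage fails. If the algorithm continues, then $p\le\delta/2$, as the next stage requires. If it stops, then $p\ge\delta/4$, and the error is at most $\eps p/2$. Every stage has $\delta\ge p$, so $L(\tau)\le L$, and there are at most $1+\log_2(1/p)\le2mL$ stages. This gives the stated costs.
\end{proof}

\begin{example*}[Hotelling's $T^2$ and its rank versions]
Centre the weights, and let $\Sigma^+$ be the pseudo-inverse of $\sum w_iw_i^\top$. The statistic $S(T)=T^\top\Sigma^+T$ is convex and takes $O(m^2)$ operations to evaluate. With the centred observations as weights, it gives the permutation version of Hotelling's test. With scores of multivariate ranks, this and other positive semidefinite quadratic forms give the tests of \cite{DBS,EP}, including those with adaptive weights and those combining location and scale. Theorem \ref{thm:algorithm} approximates the exact $p$-value of each, whatever the ties or outliers in the data.
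\end{example*}

The exponent of the logarithm in Theorem \ref{thm:algorithm} has the right order.

\begin{theorem}
Let $k=n\ge m\ge2$. Suppose that an algorithm accesses $S$ through at most $K$ evaluations, and that for all weights, labels and quasi-convex $S$ it returns $p_S(x)$ to relative error $1/4$ with probability at least $3/4$. Then $2K+1\ge(n/m)^{m-1}$. The instances used have $\log(1/p)\le2n$, so this is at least $(\log(1/p)/(2m))^{m-1}$.
\label{thm:lower}
\end{theorem}
\begin{proof}
Use the weights of Remark \ref{rmk:moment}. Let $\mathcal V$ be the set of labellings in $\Omega$ that begin with a one and change value exactly $m$ times. Counting the lengths of the runs gives
\[
    |\mathcal V|=\binom{n-1}{\lfloor m/2\rfloor}\binom{n-1}{\lceil m/2\rceil-1}\ge(n/m)^{m-1}.
\]
For $y\in\mathcal V$, the point $T(y)$ is a vertex of the polytope $\operatorname{conv}T(\Omega)$, and no other labelling attains it. Fix $x\in\mathcal V$. Let $S$ be $0$ on the polytope with $T(x)$ removed, and $1$ elsewhere. For $y\in\mathcal V\setminus\{x\}$, let $S_y$ differ from $S$ only by taking the value $1$ at $T(y)$. All these statistics are quasi-convex, and $p_{S_y}(x)=2p_S(x)=2\binom{2n}{n}^{-1}$. No output is accurate for both $S$ and $S_y$. So, when run on $S$, the algorithm must evaluate it at each $T(y)$ with probability at least $1/2$. Hence $K\ge(|\mathcal V|-1)/2$.
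\end{proof}

\begin{remark}
Convexity is essential. For arbitrary $S$, the same argument with $m=1$ and $w_i=2^i$ shows that order $1/p$ evaluations can be necessary.
\end{remark}

\section*{Conclusion}

The likelihood interpretation of linear multi-rank statistics in \cite{EP} is local and asymptotic. We have shown that it has a counterpart at every sample size and for every choice of weights. For fixed $m$ and comparable sample sizes, the logistic likelihood ratio determines the best significance available from any convex test up to a polylogarithmic factor. The same fact leads to an importance sampler for exact $p$-values whose cost is linear in $N$ and polylogarithmic in $1/p$. Our absolute constants are large and have not been optimized, so the bounds describe orders of growth and are not meant as practical critical values. The best exponent in Theorem \ref{thm:optimal} is determined only up to an additive constant. We have not treated finite-precision arithmetic or more than two samples.

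\end{document}
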